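# The sharp relative smoothness constant of a general iterative algorithm for an infinite family of nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Lipschitz restriction in the iterative algorithm of Zhang and He can be replaced by a relative smoothness condition. Let the steering operator $F$ and the viscosity operator $V$ be Lipschitzian gradients, with $F$ strongly monotone, and let $aF-V$ and $bF+V$ be monotone, where $0\le a,b<1$. Suppose that the control sequences satisfy the conditions of Zhang and He and that $\beta_n=O(\alpha_n)$. Then the algorithm converges strongly for all such pairs, all Hilbert spaces and all nonexpansive families with a common fixed point if and only if $a+2b\le1$. The best symmetric constant is therefore $1/3$, although every constant below $1$ works when $F$ is affine. The counterexample uses a single orthogonal matrix. When $\beta_n=o(\alpha_n)$, the iterates can approach a nontrivial cycle if and only if $a+b>1$. Between the two thresholds, the algorithm can thus fail, but never by cycling. We close with an application to the split common fixed point problem.

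**Keywords:** infinite family of nonexpansive operators; strong convergence; relative smoothness; sharp constant; counterexample; split common fixed point problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $\operatorname{Fix}(T)$ is the fixed point set of an operator $T$. For a nonexpansive $T$ and a contraction $f$, Moudafi [1] and Xu [2] studied the viscosity method
$$x_{n+1}=\alpha_nfx_n+(1-\alpha_n)Tx_n.$$
Yamada [3] steered the iterates by a $k$-Lipschitzian, $\eta$-strongly monotone operator $F$. The two devices were joined by Marino and Xu [4] for linear $F$, and by Tian [5] for nonlinear $F$, in the scheme
$$x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)Tx_n.\tag{1.1}$$
There $V$ is a contraction. Ceng, Ansari and Yao [6] allowed it to be $L$-Lipschitzian.

Zhang and He [7] extended (1.1) to nonexpansive operators $T_1,T_2,\dots$ with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. Their algorithm is
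$$\begin{cases}y_n=S_nx_n,\qquad S_n=\beta_nI+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_i,\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)y_n,\end{cases}\tag{1.2}$$
and their conditions on the control sequences amount to
$$\alpha_n\in(0,1],\quad \alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\sum|\alpha_{n+1}-\alpha_n|<\infty,\quad 1=\beta_0>\beta_1>\dots>0.\tag{C}$$
For $0<\mu<2\eta/k^2$ and $0<\gamma L<\mu(\eta-\mu k^2/2)$, they obtained strong convergence to the solution $\tilde x\in\Omega$ of
$$\langle(\mu F-\gamma V)\tilde x,z-\tilde x\rangle\ge0,\quad\forall z\in\Omega.\tag{1.3}$$
From now on we absorb $\mu$ into $F$ and $\gamma$ into $V$, so that $\mu=\gamma=1$.

All the convergence theorems we know for (1.1) and (1.2) with general nonexpansive operators require at least $L<\eta$. Recent work on countable families, such as [8], relaxes the control conditions but keeps a contractive viscosity term. The restriction $L<\eta$ compares the largest slope of $V$ with the smallest slope of $F$, so it is severe when $F$ is ill conditioned.

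In optimization, the usual remedy is relative smoothness [9–11], which compares slopes at the same place and in the same direction. For $a,b\in[0,1)$, let $\mathcal G(a,b)$ be the class of pairs of Lipschitzian gradients $F=\nabla g$, $V=\nabla h$ such that $F$ is strongly monotone and
$$-b\langle Fx-Fy,x-y\rangle\le\langle Vx-Vy,x-y\rangle\le a\langle Fx-Fy,x-y\rangle,\quad\forall x,y\in H.\tag{1.4}$$
Unless $a=b=0$, the ratio $L/\eta$ is unbounded on this class. Still, $F-V$ is strongly monotone, and $\tilde x$ is the unique minimizer of $g-h$ on $\Omega$.

One might expect (1.2) to converge for all $a,b<1$. We show that it does when $F$ is affine, or when $\beta_n/\alpha_n\to\infty$. In general it does not. Under (C), we prove the following.

* If $a+2b\le1$, then (1.2) converges strongly for every pair in $\mathcal G(a,b)$ (Theorem 3.2).
* If $a+2b>1$ and $\beta_n=O(\alpha_n)$, then it fails for some pair in $\mathcal G(a,b)$ on an open set of starting points, with all $T_i$ equal to one orthogonal matrix (Theorem 3.5).
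* If $\beta_n=o(\alpha_n)$, then convergence to a nontrivial cycle is possible exactly when $a+b>1$ (Theorem 3.6).

For $a=b$ the true threshold is $1/3$, while a search for cycles would give $1/2$.

The closest techniques come from control theory and first-order optimization. Lemma 3.1 combines cyclic monotonicity inequalities at different lags, as do the multipliers of Zames and Falb [12]. Kharitenko and Scherer [13] showed, for time-invariant Lur'e systems, that the absence of such a multiplier yields a destabilizing nonlinearity in higher dimension. Goujaud, Taylor and Dieuleveut [14] built cycles of the heavy-ball method, and we borrow their way of defining a gradient through the projection onto the convex hull of an orbit. By Theorem 3.6, cycles cannot reach our threshold. The additional ingredient here is a cycle that drifts slowly along a closed curve with many harmonics.

## 2 Preliminaries

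We always assume that the $T_i$ are nonexpansive, that $\Omega\ne\emptyset$, and that $a,b\in[0,1)$. If $F-V$ is Lipschitzian and strongly monotone, then (1.3) has exactly one solution. We write $\mathrm i$ for the imaginary unit and put $0^0=1$.

**Lemma 2.1** (cf. [7]) *If $n_j\to\infty$, $\{x_{n_j}\}$ is bounded and $\|x_{n_j}-S_{n_j}x_{n_j}\|\to0$, then all weak cluster points of $\{x_{n_j}\}$ lie in $\Omega$.*

*Proof* For $z\in\Omega$, nonexpansiveness gives
$$\tfrac12\sum_{i=1}^n(\beta_{i-1}-\beta_i)\|x-T_ix\|^2\le\langle x-S_nx,x-z\rangle.$$
So $x_{n_j}-T_ix_{n_j}\to0$ for each $i$, and $I-T_i$ is demiclosed [15]. □

**Lemma 2.2** [2] *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.3** [15] *Let $K$ be nonempty, closed and convex. A point $y\in K$ equals $P_Kx$ if and only if $\langle x-y,z-y\rangle\le0$ for all $z\in K$. Both $P_K$ and $I-P_K$ are nonexpansive gradients of convex functions.*

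**Lemma 2.4** *If $h$ is continuously differentiable, $\theta>0$, and both functions $\frac\theta2\|\cdot\|^2\pm h$ are convex, then $\nabla h$ is $\theta$-Lipschitzian.*

Indeed, $\nabla h+\theta I$ is $1/(2\theta)$-cocoercive by [15, Theorem 18.15], and this is an equivalent statement.

**Lemma 2.5** *Let $\ell_M=\sum_{\nu=1}^M1/\nu$, and define real functions $\phi,\psi$ by $\phi(t)+\mathrm i\psi(t)=\ell_M^{-1}\sum_{\nu=1}^Me^{\mathrm i\nu t}/\nu$. For $|t|\le\pi$,*
$$-\frac{\pi}{\ell_M}\le\phi(t)\le1-\frac{2t^2}{\pi^2\ell_M},\qquad|\psi(t)|\le\frac{1+\pi}{\ell_M}.$$

*Proof* The upper bound on $\phi$ follows from $1-\cos t\ge2t^2/\pi^2$. Let $0<t\le\pi$. The terms $e^{\mathrm i\nu t}/\nu$ with $\nu\le1/t$ have positive real parts, and their imaginary parts add up to a number in $[0,1]$. By summation by parts, the sum of the other terms has modulus at most $t/\sin(t/2)\le\pi$. □

## 3 Main results

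For $c\in[0,1)$ and a sequence $z=\{z_n\}_{n\in\mathbb Z}$ that is bounded as $n\to-\infty$, put $w_n=Fz_n-Vz_{n-1}$ and
$$E_n(z)=\sum_{l\ge1}c^{l-1}\|z_n-z_{n-l}\|^2,\qquad\Phi_n(z)=\sum_{l\ge1}c^{l-1}\langle w_n-w_{n-l},z_n-z_{n-l}\rangle.$$
We say that $(F,V)$ has *property* (P) if there are $c\in[0,1)$ and $\sigma>0$ such that
$$\sum_{n=1}^N\Phi_n(z)\ge\sigma\sum_{n=1}^NE_n(z)$$
for every $N$ and every $N$-periodic sequence $z$.

**Lemma 3.1** *Let $F$ be Lipschitzian and $\eta$-strongly monotone, and let $V$ be $L$-Lipschitzian. Then $F-V$ is strongly monotone and* (P) *holds in each of the following cases:*

(i) *$(F,V)\in\mathcal G(a,b)$ and $a+2b\le1$;*

(ii) *$L<\eta$;*

(iii) *$(F,V)\in\mathcal G(a,b)$ and $F$ is affine.*

*Proof* Strong monotonicity is immediate. All sums over $n$ below run over one period.

(i) Set
$$g_j=\sum_n\langle Fz_n,z_n-z_{n+j}\rangle,\qquad h_j=\sum_n\langle Vz_n,z_n-z_{n+j}\rangle.$$
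Every differentiable convex $\varphi$ satisfies
$$\sum_n\langle\nabla\varphi(z_n),z_n-z_{n+j}\rangle\ge\sum_n\bigl(\varphi(z_n)-\varphi(z_{n+j})\bigr)=0.$$
Applying this to $ag-h$, $bg+h$ and $g-\frac\eta2\|\cdot\|^2$, we get
$$-bg_j\le h_j\le ag_j,\qquad g_j\ge\frac\eta2\sum_n\|z_n-z_{n+j}\|^2.\tag{3.1}$$
By periodicity,
$$\begin{aligned}\sum_n\langle w_n-w_{n-l},z_n-z_{n-l}\rangle&=\sum_n\langle w_n,2z_n-z_{n-l}-z_{n+l}\rangle\\&=g_l+g_{-l}+2h_1-h_{1+l}-h_{1-l}\\&\ge(g_l-ag_{l+1})+(g_{-l}-ag_{1-l})-2bg_1.\end{aligned}$$
Take $c=a$, multiply by $a^{l-1}$ and sum over $l$. Since $g_0=0$,
$$\sum_n\Phi_n(z)\ge\frac{1-a-2b}{1-a}\,g_1+(1-a^2)\sum_{l\ge1}a^{l-1}g_{-l}.\tag{3.2}$$
Thus (P) holds with $\sigma=(1-a^2)\eta/2$.

(ii) Take $c=0$ and $\Delta_n=z_n-z_{n-1}$. Then $\Phi_n(z)\ge\eta\|\Delta_n\|^2-L\|\Delta_{n-1}\|\|\Delta_n\|$, so $\sigma=\eta-L$ works.

(iii) Write $Fx=Qx+F0$, where $Q$ is self-adjoint and strongly positive, and fix $\theta\in(\max\{a,b\},1)$. For the inner product $\langle Q\cdot,\cdot\rangle$, the gradient of $h$ is $Q^{-1}V$, and it is $\theta$-Lipschitzian by Lemma 2.4. The argument of (ii) in this inner product gives $\sigma=(1-\theta)\eta$. □

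**Theorem 3.2** *Let $F$ and $V$ be Lipschitzian, let $F-V$ be strongly monotone, and assume* (C). *If* (P) *holds, or if $\beta_n/\alpha_n\to\infty$, then every sequence generated by* (1.2) *converges strongly to the solution $\tilde x$ of* (1.3). *In particular, this is so in all three cases of Lemma* 3.1.

Case (ii) contains [7, Theorem 3.3]. The alternative $\beta_n/\alpha_n\to\infty$ needs only the standard argument for averaged operators, and is included for comparison.

*Proof* After a translation, $\tilde x=0$. Let $\rho$ be a strong monotonicity constant of $F-V$, and put
$$\xi=V0-F0,\qquad r_n=\|x_n-y_n\|,\qquad M_n=1+\max_{1\le j\le n}\|x_j\|.$$
The letter $C$ denotes constants independent of all indices.

Step 1: A recursion for $\|x_n\|^2$.

We have $y_n=\beta_nx_n+(1-\beta_n)t_n$ with $\|t_n\|\le\|x_n\|$, so $\|y_n\|^2\le\|x_n\|^2-\beta_nr_n^2$. Moreover, $\|Vx_n-Fy_n\|\le CM_n$ and
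$$\langle Vx_n-Fy_n,y_n\rangle\le\langle(V-F)x_n,x_n\rangle+Cr_nM_n\le-\rho\|x_n\|^2+\langle\xi,x_n\rangle+Cr_nM_n.$$
Therefore
$$\|x_{n+1}\|^2\le(1-2\rho\alpha_n)\|x_n\|^2+\alpha_n\delta_n,\tag{3.3}$$
where
$$\delta_n=2\langle\xi,x_n\rangle+Cr_nM_n+C\alpha_nM_n^2-\frac{\beta_n}{\alpha_n}r_n^2.$$

Step 2: Assuming (P), we derive a recursion for $E_n$.

Put $x_n=x_1$ for $n\le0$, and form $w_n,E_n,\Phi_n$ from $\{x_n\}$. Define a summable sequence by $v_j=|\alpha_{j+1}-\alpha_j|+\beta_j-\beta_{j+1}$ for $j\ge1$, $v_0=1$, and $v_j=0$ for $j<0$. For $1\le j\le n$,
$$x_{j+1}+\alpha_nw_{j+1}-S_nx_j=\alpha_j(Fx_{j+1}-Fy_j)+(\alpha_n-\alpha_j)w_{j+1}+(S_jx_j-S_nx_j).$$
The first term on the right has norm at most $C\alpha_j^2M_n$, and $\alpha_j^2\le\alpha_n^2+2|\alpha_n-\alpha_j|$. The last has norm at most $2(\beta_j-\beta_n)M_n$. Hence
$$\|x_{j+1}+\alpha_nw_{j+1}-S_nx_j\|\le CM_n(\alpha_n^2+v_j+\dots+v_{n-1}).$$
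This also holds for $j\le0$, because $v_0=1$. Use it for $j=n$ and $j=n-l$. As $S_n$ is nonexpansive,
$$\|x_{n+1}-x_{n+1-l}+\alpha_n(w_{n+1}-w_{n+1-l})\|\le\|x_n-x_{n-l}\|+CM_n(\alpha_n^2+v_{n-l}+\dots+v_{n-1}).$$
Both norms are at most $CM_n$. Squaring and summing with weights $c^{l-1}$ gives
$$E_{n+1}+2\alpha_n\Phi_{n+1}\le E_n+CM_n^2(\alpha_n^2+\bar v_n).\tag{3.4}$$
Here $\bar v_n=\sum_lc^{l-1}(v_{n-l}+\dots+v_{n-1})$ is summable, since $\sum_l lc^{l-1}<\infty$.

Step 3: Assuming (P), we show that $r_n/M_n\to0$.

Let $1\le r\le s$, and let $z$ be the sequence of period $s-r+1$ that agrees with $x$ at the indices $r+1,\dots,s+1$. For $r\le n\le s$, the terms with $l<n-r$ in $E_{n+1}$ and $\Phi_{n+1}$ are the same for $z$ and $x$. Each other term changes by at most $CM_s^2c^{l-1}$, and a given $l$ is affected for at most $l+1$ values of $n$. So (P) yields
$$\sum_{n=r}^s(\Phi_{n+1}-\sigma E_{n+1})\ge-CM_s^2.$$
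Apply this to each maximal block of consecutive integers in $\{n\in[r,s]:\alpha_n>t\}$, and integrate over $t>0$. The integral of the number of blocks is $\alpha_r+\sum_{n=r}^{s-1}(\alpha_{n+1}-\alpha_n)^+$. Thus
$$\sum_{n=r}^s\alpha_n(\Phi_{n+1}-\sigma E_{n+1})\ge-CM_s^2\Bigl(\alpha_r+\sum_{n\ge r}v_n\Bigr).$$
Together with (3.4), this gives numbers $\varepsilon_r\downarrow0$ such that
$$E_{s+1}+2\sigma\sum_{n=r}^s\alpha_nE_{n+1}\le E_r+\varepsilon_rM_s^2\Bigl(1+\sum_{n=r}^s\alpha_n\Bigr).\tag{3.5}$$

Fix $\delta>0$ and choose $r_0$ with $\varepsilon_{r_0}\le\min\{\delta,\sigma\delta\}$. Suppose that $s\ge r_0$ and $E_{s+1}>\delta M_s^2$. Let $r\in[r_0,s]$ be the least index such that $E_{n+1}>\delta M_s^2$ for all $n\in[r,s]$. By (3.5),
$$E_{s+1}+\sigma\delta M_s^2\sum_{n=r}^s\alpha_n\le E_r+\delta M_s^2.$$
Since $E_r\le CM_s^2$ and $\sum\alpha_n=\infty$, we have $r>r_0$ once $s$ is large. Minimality then gives $E_r\le\delta M_s^2$, and so $E_{s+1}\le2\delta M_s^2$. Hence $E_{n+1}/M_n^2\to0$. The claim follows from $r_n\le E_{n+1}^{1/2}+C\alpha_nM_n$.

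Step 4: The sequence $\{x_n\}$ is bounded.

Suppose that $M_n\to\infty$. Then $\limsup\delta_n/M_n^2\le0$. Under (P) this follows from Step 3. When $\beta_n/\alpha_n\to\infty$, it follows by maximizing $\delta_n$ over $r_n$.

For infinitely many $n$ we have $\|x_{n+1}\|>M_n-1\ge\|x_n\|$. For large such $n$, also $\|x_n\|\ge\|x_{n+1}\|-C\alpha_nM_n\ge M_n/2$. Then (3.3) gives $\delta_n>\rho M_n^2/2$, a contradiction.

Step 5: We show that $x_n\to0$.

Suppose that $\delta_n\ge\varepsilon>0$ along a subsequence. Along it $r_n\to0$, either by Step 3 or because $(\beta_n/\alpha_n)r_n^2$ is bounded. Lemma 2.1 and (1.3) give $\limsup\langle\xi,x_n\rangle\le0$ along this subsequence, which contradicts $\delta_n\ge\varepsilon$. So $\limsup\delta_n\le0$, and Lemma 2.2 applies to (3.3) for large $n$. □

We turn to the counterexample. The next lemma reduces it to finding a few vectors.

**Lemma 3.3** *Let $H$ be finite-dimensional, and let $U$ be orthogonal with $U^N=I$ for an odd $N$. Let $J$ be skew-adjoint, with $JU=UJ$ and $e^{2\pi J}=I$, and put $G=\{U^le^{tJ}:l\in\mathbb Z,\ t\in\mathbb R\}$. Suppose that $u,p,q,\zeta\in H$ and $\Lambda,\delta>0$ satisfy $Uu\ne u$ and:*

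(H1) *$\|x-Rx\|^2\le2\Lambda\langle u,x-Rx\rangle$ for $x\in\{p,q\}$ and $R\in G$;*

(H2) *$\langle\zeta+v,u-Ru\rangle\ge0$ whenever $R\in G$, $v\perp Ju$ and $\|v\|\le\delta$;*

(H3) *$U^{-1}(ap-bq)-p-q=\zeta+Ju$.*

*Assume* (C) *and $\beta_n=O(\alpha_n)$, and take $T_i=U$ for all $i$. Then there are $(F,V)\in\mathcal G(a,b)$ and a nonempty open set of points $x_1$ for which the sequence* (1.2) *is bounded and $\liminf\|x_n-Ux_n\|>0$.*

*Proof* Step 1: The operators.

Put
$$B_1x=P_{\operatorname{conv}(Gp)}(\Lambda x),\qquad B_2x=P_{\operatorname{conv}(Gq)}(\Lambda x),\qquad K=\operatorname{conv}(Gu).$$
The operators $B_1,B_2,P_K$ have bounded ranges, commute with $G$, and are Lipschitzian gradients of convex functions. By (H1),
$$\langle\Lambda u-p,Rp-p\rangle=\tfrac12\|p-Rp\|^2-\Lambda\langle u,p-Rp\rangle\le0.$$
So $B_1u=p$, and likewise $B_2u=q$. For $0<\varepsilon\le1\le s$, define
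$$F=I+s\bigl(B_1+B_2+\varepsilon^{-1}(I-P_K)\bigr),\qquad V=s(aB_1-bB_2).$$
Both $aF-V$ and $bF+V$ are nonnegative combinations of $I,B_1,B_2,I-P_K$. Hence $(F,V)\in\mathcal G(a,b)$.

Step 2: An invariant set.

Let $\Psi_n$ be the map $x_n\mapsto x_{n+1}$. It commutes with $G$. Put
$$\Sigma=\{u+\varepsilon(\zeta+v):v\perp Ju,\ \|v\|\le\delta\}.$$
By (H2), $P_K=u$ on $\Sigma$. Also by (H2), the function $t\mapsto\langle\zeta,e^{tJ}u\rangle$ is maximal at $0$, so $\zeta\perp Ju$. Since $u\perp Ju$, we have $\Sigma\subset(Ju)^\perp$.

We show that $\Psi_n(G\Sigma)\subset G\Sigma$ for suitable $\varepsilon,s$ and all large $n$. Write
$$\tau=s\alpha_n,\qquad\vartheta=\varepsilon+s^{-1}+\beta_n/\varepsilon+\tau,$$
and suppose that $\vartheta\le1$. The constants in this step do not depend on $\varepsilon,s,n$.

Let $x=u+\varepsilon(\zeta+v)\in\Sigma$ and $y=U^{-1}S_nx=x+O(\beta_n)$. Then
$$U^{-1}\Psi_nx=(1-\alpha_n)y+\tau\bigl[U^{-1}(aB_1x-bB_2x)-B_1y-B_2y-\varepsilon^{-1}(y-P_Ky)\bigr].$$
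The first term is $x+O(\tau/s)$. By (H3), the bracket is $(\zeta+Ju)-(\zeta+v)+O(\vartheta)$. Consequently, for $0\le t\le2\tau$,
$$e^{-tJ}U^{-1}\Psi_nx=x-\tau v+(\tau-t)Ju+\tau d(t),\tag{3.6}$$
where $d$ is continuous and $\|d(t)\|\le C\vartheta$.

Choose $\varepsilon$ small, then $s$ large, then $n_0$ large. For $n\ge n_0$ we can thus arrange that $\tau\le\varepsilon$ and $C\vartheta\le\delta$, and also that $C\vartheta\le\|Ju\|$ if $Ju\ne0$.

The inner product of (3.6) with $Ju$ is then nonnegative at $t=0$ and nonpositive at $t=2\tau$. Choose $t$ at which it vanishes, and let $\Pi$ be the orthogonal projection onto $(Ju)^\perp$. For this $t$, the vector (3.6) equals
$$x-\tau v+\tau\Pi d(t)=u+\varepsilon\Bigl(\zeta+\bigl(1-\tfrac\tau\varepsilon\bigr)v+\tfrac\tau\varepsilon\Pi d(t)\Bigr)\in\Sigma.$$
This proves the invariance.

Step 3: The starting points.

For small $\varepsilon$, we have $\|x-Ux\|\ge\frac12\|u-Uu\|$ on the compact set $G\Sigma$. This set has interior points. If $Ju=0$, then $\Sigma$ is a ball. Otherwise $\langle J(u+\varepsilon\zeta),Ju\rangle>0$ for small $\varepsilon$, and the inverse function theorem applies to $(t,x)\mapsto e^{tJ}x$ on $\mathbb R\times(Ju)^\perp$ at $(0,u+\varepsilon\zeta)$.

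By avoiding countably many values of $s$, we may assume that $\alpha_n(1+s/\varepsilon)\ne1$ for all $n$. The operator $S_n=\beta_nI+(1-\beta_n)U$ is invertible, because $-1$ is not an eigenvalue of $U$. Thus $\Psi_n$ is the sum of the invertible linear map $(1-\alpha_n(1+s/\varepsilon))S_n$ and a bounded continuous map. It is onto by Brouwer's theorem. The preimage of the interior of $G\Sigma$ under $\Psi_{n_0-1}\circ\dots\circ\Psi_1$ is the required open set. □

**Lemma 3.4** *Let $a+2b>1$. There are an odd $N\ge3$ and real sequences $X,Y$ on $\mathbb Z_N$, positive at $0$ and nonpositive elsewhere, such that*
$$D_l=aX_{l+1}-bY_{l+1}-X_l-Y_l$$
*satisfies $D_0>0$ and $D_l+D_{-l}<2D_0$ for $l\ne0$. If $a+b>1$, we can also arrange that $D_l<D_0$ for $l\neq0$.*

*Proof* Let $N=2m+1$ and $s_l=1-(l-1)/m$. Put
$$X_0=Y_0=1/m,\qquad Y_1=-1,\qquad X_l=-s_l\quad(2\le l\le m),$$
and let all other entries be zero. Then $D_0=b-2/m$ and, for $1\le l\le m$,
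$$D_l=s_l-as_{l+1}\le1-a+1/m,\qquad D_{-l}\le1/m.$$
Any sufficiently large $m$ works. □

Lemma 3.4 controls only the even part of $D$. In the next proof, the odd part is absorbed by the drift $Ju$.

**Theorem 3.5** *Let $a+2b>1$, and assume* (C) *and $\beta_n=O(\alpha_n)$. There are a finite-dimensional space $H$, an orthogonal operator $U$ of finite order and a pair $(F,V)\in\mathcal G(a,b)$ with the following property. If $T_i=U$ for all $i$, then for every $x_1$ in a nonempty open set, the sequence* (1.2) *is bounded, does not converge, and has no cluster point in $\Omega$.*

*Proof* Step 1: The space.

Take $N,X,Y,D$ from Lemma 3.4, and put
$$Z_l=\tfrac12(D_l+D_{-l}),\qquad O_l=\tfrac12(D_l-D_{-l}),\qquad C_0=1+\sum_l|O_l|.$$
The numbers $\lambda_j=N^{-1}\bigl(C_0+\sum_lO_l\sin(2\pi jl/N)\bigr)$, $j\in\mathbb Z_N$, are positive. Since $O$ is odd, Fourier inversion gives
$$\sum_j\lambda_je^{2\pi\mathrm ijl/N}=C_0\mathbf 1_{l=0}+\mathrm iO_l.$$
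Let $M$ be an integer to be chosen, and take $\ell_M,\phi,\psi$ from Lemma 2.5. Let $H=\mathbb C^{N\times M}$, with real inner product $\operatorname{Re}\sum\overline{x_{j\nu}}y_{j\nu}$, where $j\in\mathbb Z_N$ and $1\le\nu\le M$. Define
$$(Ux)_{j\nu}=e^{2\pi\mathrm ij/N}x_{j\nu},\qquad(Jx)_{j\nu}=\mathrm i\nu x_{j\nu},\qquad u_{j\nu}=\frac1\nu\sqrt{\frac{\lambda_j}{\ell_M}}.$$
Then $U$ and $J$ are as in Lemma 3.3, and $Uu\ne u$. Write
$$R_{l,t}=U^le^{tJ},\qquad\hat x(l,t)=\langle x,R_{l,t}u\rangle.$$

No coordinate of $u$ vanishes, so $x\mapsto\hat x$ is injective. By counting dimensions, its range consists of all functions that, for each $l$, are real trigonometric polynomials in $t$ of degree at most $M$ with mean zero. We have $\widehat{U^{-1}x}(l,t)=\hat x(l+1,t)$ and
$$\widehat{Ju}(l,t)=\operatorname{Im}\bigl[(C_0\mathbf 1_{l=0}+\mathrm iO_l)(\phi(t)+\mathrm i\psi(t))\bigr]=O_l\phi(t)+C_0\mathbf 1_{l=0}\psi(t).\tag{3.7}$$

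Step 2: The vectors, and (H3).

Note that $b>0$. Define $p,q,\zeta$ by
$$\hat p=X_l\phi,\qquad\hat q=Y_l\phi-\frac{C_0}b\mathbf 1_{l=1}\psi,\qquad\hat\zeta=Z_l\phi+\frac{C_0}b\mathbf 1_{l=1}\psi.$$
The transform of $U^{-1}(ap-bq)-p-q$ is
$$D_l\phi+C_0\mathbf 1_{l=0}\psi+\frac{C_0}b\mathbf 1_{l=1}\psi.$$
By (3.7), this equals $\hat\zeta+\widehat{Ju}$. So (H3) holds.

Step 3: We verify (H1) and (H2).

Let $(x,W)$ be any of $(p,X)$, $(q,Y)$, $(\zeta,Z)$. Then $\hat x(0,t)=W_0\phi(t)$, and $W_0>\max\{W_l,0\}$ for $l\ne0$. The numbers $W_l$ and $C_0$ do not depend on $M$. By Lemma 2.5,
$$\sup_t\hat x(l,t)\le\max\{W_l,0\}+O(1/\ell_M),\quad l\ne0.$$
Fix $M$ so large that these suprema are less than $W_0$ in all three cases.

For $|t|\le\pi$, put $\omega(0,t)=t^2$, and $\omega(l,t)=1$ for $l\ne0$. Using the upper bound on $\phi$ when $l=0$, we obtain $c_0>0$ with
$$\langle x,u-R_{l,t}u\rangle=\hat x(0,0)-\hat x(l,t)\ge c_0\,\omega(l,t),\quad x\in\{p,q,\zeta\}.\tag{3.8}$$
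Now $\|x-R_{l,t}x\|^2\le C\omega(l,t)$ and $\langle u,x-R_{l,t}x\rangle=\langle x,u-R_{-l,-t}u\rangle$. Hence (H1) holds for large $\Lambda$.

If $v\perp Ju$, then $|\langle v,u-R_{l,t}u\rangle|\le C\|v\|\omega(l,t)$. For $l=0$ this is Taylor's formula, and for $l\ne0$ it is trivial. So (3.8) gives (H2) for small $\delta$.

Step 4: Conclusion.

Lemma 3.3 provides bounded sequences with $\liminf\|x_n-Ux_n\|>0$. They have no cluster point in $\Omega=\operatorname{Fix}(U)$. They do not converge, because $x_{n+1}-Ux_n\to0$. □

We say that $\{x_n\}$ *approaches a cycle* if $\|x_n-z_n\|\to0$ for a nonconstant periodic sequence $\{z_n\}$.

**Theorem 3.6** *Assume* (C) *and $\beta_n=o(\alpha_n)$. There exist a Hilbert space, a family $\{T_i\}$ with $\Omega\neq\emptyset$, a pair in $\mathcal G(a,b)$ and a starting point for which* (1.2) *approaches a cycle if and only if $a+b>1$.*

*Proof* Step 1: There are no cycles when $a+b\le1$.

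Let $\|x_n-z_n\|\to0$, with $z$ of period $N$. Form $w_n,g_j,h_j$ from $z$ as in Lemma 3.1. The operator $S=\sum_{i\ge1}(\beta_{i-1}-\beta_i)T_i$ is nonexpansive, and $S_n-S=O(\beta_n)$ on bounded sets. Hence
$$x_{n+1}=Sx_n-\alpha_nw_{n+1}+o(\alpha_n).$$
It follows that $z_{n+1}=Sz_n$ and, for each $l\ge1$,
$$\|x_{n+1}-z_{n+1+l}\|^2\le\|x_n-z_{n+l}\|^2-2\alpha_n\langle w_{n+1},z_{n+1}-z_{n+1+l}\rangle+o(\alpha_n).$$
The inner product is periodic in $n$, with mean $(g_l+h_1-h_{l+1})/N$. By (C) and summation by parts, its deviations from the mean, weighted by $\alpha_n$, have bounded partial sums. As $\sum\alpha_n=\infty$, the mean cannot be positive. Summing over $l$ with weights $a^{l-1}$, we get
$$0\ge\frac{(1-a-b)g_1+(bg_1+h_1)}{1-a}+\sum_{l\ge1}a^{l-1}(ag_{l+1}-h_{l+1}).$$
By (3.1), every term is nonnegative, so every term vanishes.

If $a+b<1$, this gives $g_1=0$. If $a+b=1$, then $a>0$, and the term $l=N$ gives $h_1=ag_1$. Since also $h_1=-bg_1$, again $g_1=0$. By (3.1), $z$ is constant.

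Step 2: There is a cycle when $a+b>1$.

Take $X,Y,D$ from the last assertion of Lemma 3.4. Let $H=\mathbb R^N$, with standard basis $\{e_l\}_{l\in\mathbb Z_N}$, and put
$$Ue_l=e_{l+1},\quad J=0,\quad u=e_0,\quad p=X,\quad q=Y,\quad\zeta=D.$$
Condition (H3) is the definition of $D$. Conditions (H1) and (H2) hold because $X,Y,D$ have strict maxima at $0$.

Use the construction of Lemma 3.3, with $\varepsilon(4\Lambda+1)\le\frac12$, and choose $x_1$ so that $x_{n_0}\in\Sigma$. As $J=0$, the points $x_n'=U^{n_0-n}x_n$ stay in $\Sigma$ for $n\ge n_0$. With $\gamma_n=s\alpha_n/\varepsilon$, they satisfy
$$x'_{n+1}=(1-\gamma_n)x_n'+\gamma_n\Xi x_n'+o(\gamma_n),$$
where
$$\Xi x=u+\varepsilon\bigl(U^{-1}(aB_1x-bB_2x)-B_1x-B_2x-x/s\bigr).$$
The map $\Xi$ is a $\frac12$-contraction of $H$. By Lemma 2.2, $x_n'$ tends to its fixed point $z$. Since $z\in\Sigma$, we have $Uz\ne z$. Thus $\{x_n\}$ approaches the cycle $\{U^{n-n_0}z\}$. □

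**Corollary 3.7** *Fix control sequences satisfying* (C) *and $\beta_n=O(\alpha_n)$, for example $\alpha_n=\beta_n=1/(n+1)$. Algorithm* (1.2) *converges strongly to $\tilde x$ for all Hilbert spaces, all families with $\Omega\ne\emptyset$, all pairs in $\mathcal G(a,b)$ and all starting points if and only if $a+2b\le1$. For $a=b$, this means $a\le1/3$.*

*Proof* Combine Theorems 3.2 and 3.5. □

**Remark 3.8**

(1) The proofs remain valid with $S_n=T$ and $\beta_n=0$. So the thresholds of Theorem 3.6 and Corollary 3.7 also hold for Tian's scheme (1.1).

(2) The failure comes from evaluating $V$ at $x_n$ and $F$ at $y_n$. If both are evaluated at $y_n$, we obtain (1.2) for the pair $(F-V,0)$, which converges by Theorem 3.2.

(3) The gradient assumption cannot be dropped. On $H=\mathbb C$, the operators $F=I$ and $Vx=s\mathrm ix$ satisfy (1.4) with $a=b=0$. If $T_ix=\mathrm ix$ and $s\ge2+\sup\beta_n/\alpha_n$, then $|x_{n+1}|\ge(1+\alpha_n)|x_n|$.

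(4) The threshold is uniform over dimensions and condition numbers. Since $g_1\le\frac k2\sum_n\|z_{n+1}-z_n\|^2$, inequality (3.2) still gives (P) when $(a+2b-1)k<(1-a)(1-a^2)\eta$. So for fixed $a$, counterexamples must become arbitrarily ill conditioned as $b\downarrow(1-a)/2$. We have not determined the threshold for a fixed dimension or condition number, nor when $\beta_n/\alpha_n$ is unbounded without tending to infinity.

## 4 Application to the split common fixed point problem

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Let $\{U_i\}$ and $\{T_i\}$ be nonexpansive families on $H_1$ and $H_2$, respectively. The countable version [7] of the problem of Censor and Segal [16] asks for a point of
$$\Gamma=\{x\in H_1:U_ix=x\text{ and }T_iAx=Ax\text{ for all }i\}.$$
We use the algorithm of [7, Theorem 4.1], with a separate step size $\lambda$:
$$\begin{cases}y_n=\beta_nx_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)U_i\bigl(I-\lambda A^*(I-T_i)A\bigr)x_n,\\x_{n+1}=\alpha_nVx_n+(I-\alpha_nF)y_n.\end{cases}\tag{4.1}$$

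**Theorem 4.1** *Assume* (C), *$\Gamma\ne\emptyset$ and $0<\lambda<1/\|A\|^2$. If $(F,V)=(\nabla g,\nabla h)\in\mathcal G(a,b)$ and $a+2b\le1$, then* (4.1) *converges strongly to the minimizer of $g-h$ on $\Gamma$. If $a+2b>1$ and $\beta_n=O(\alpha_n)$, this conclusion fails for some pair in $\mathcal G(a,b)$ and some finite-dimensional problem with linear $U_i$ and $T_i$.*

*Proof* Put $Q_i=(I-T_i)A$ and $W_i=U_i(I-\lambda A^*Q_i)$. Nonexpansiveness of $T_i$ gives $\|Q_ix-Q_iz\|^2\le2\langle Q_ix-Q_iz,Ax-Az\rangle$. Therefore
$$\|W_ix-W_iz\|^2\le\|x-z\|^2-\lambda(1-\lambda\|A\|^2)\|Q_ix-Q_iz\|^2,$$
and $W_i$ is nonexpansive. Taking $z\in\Gamma$, we see that $W_ix=x$ forces $Q_ix=0$, and then $U_ix=x$. Hence $\bigcap_i\operatorname{Fix}(W_i)=\Gamma$, and Theorem 3.2 gives the first assertion.

For the second, take the example of Theorem 3.5 with $H_1=H_2=H$, $A=T_i=I$ and $U_i=U$. □
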